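# LIPSCHITZ RETRACTIONS ONTO FIXED POINT SETS OF NADLER CONTRACTIONS: FROM FUZZY SUPPORT VECTOR MACHINES TO A DIMENSION DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chaudhary [5] models an inexact solver for the Fuzzy Support Vector Machine (FSVM) as a multi-valued contraction with convex values, and derives Ulam-Hyers stability from a retraction onto its fixed point set. We ask whether such a retraction can be chosen Lipschitz. For the FSVM operator, with contraction constant $c$, it can, with constant $(1-c^2)^{-1/2}$. Our main theorem covers every contraction of Euclidean $\mathbb{R}^N$ with compact convex values: there is a retraction that is Lipschitz jointly in the point and the operator, with a constant depending only on $N$ and $c$. In finite dimensions this strengthens Ricceri's absolute retract theorem, for all $c<1$. In Hilbert space, a bounded domain always admits a Hölder retraction. However, for every $c\in(0,1)$ we construct a convex-valued $c$-contraction whose fixed point set contains a Lipschitz loop bounding no Lipschitz disc. Thus a Hilbert space has the Lipschitz retraction property exactly when it is finite-dimensional.

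**Keywords.** Fuzzy Support Vector Machines, Multi-valued Contractions, Lipschitz Retracts, Retraction-Displacement, Data Dependence, Steiner Point.

## 1. Introduction

A support vector machine [6] is trained by solving a convex quadratic program. In the fuzzy version of Lin and Wang [13], each sample carries a membership that caps its dual variable. Chaudhary [5] represents an inexact solver for this program by a multi-valued operator $T$, whose values are tolerance regions around a projected gradient step. When the kernel matrix is positive definite, $T$ is a contraction in the sense of Nadler [14].

The Ulam-Hyers estimate in [5] comes from a retraction $r$ onto $\mathrm{Fix}(T)$, which repairs an approximate solution by moving it a short distance. The fixed point set need not be convex, and the proof of [5, Lemma 3.5] warns that $r$ may be discontinuous. Two nearly equal inputs could then receive quite different repairs. We ask whether the repair can itself be stable: *is the fixed point set of a convex-valued contraction a Lipschitz retract, and can the retraction depend on the operator in a Lipschitz way?*

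The topological version is well understood. Ricceri [18] proved that, in a Banach space, the fixed point set of a contraction with closed convex values is an absolute retract. Extensions and related results appear in [3, 9, 4], and Rybiński [19] obtained continuous selections of fixed points depending on a parameter. On the metric side, Lim [12] bounded the Hausdorff distance between two fixed point sets. None of these results gives a Lipschitz retraction, and we have not found that question treated elsewhere.

A natural first attempt is to select a point from each value of $T$ in a Lipschitz way [16, 1] and apply Banach's theorem. But every selector on the compact convex subsets of $\mathbb{R}^N$ has Lipschitz constant at least of order $\sqrt N$; see [17]. This route therefore guarantees a contraction only when $c=O(N^{-1/2})$, whereas an ill-conditioned FSVM has $c$ close to $1$.

We reach every $c<1$ by induction on the dimension (Theorem 3.5). We first move to a point whose image under $T$ nearly contains a segment centred at that point. Slicing the values perpendicularly to this segment removes one dimension and increases $c$ only slightly. The use of long directions to drive an induction is in the spirit of Fefferman and Shvartsman [8].

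Two further results describe what remains in infinite dimensions. Hölder retractions always exist on bounded domains (Theorem 3.8), while Lipschitz retractions may fail to exist however small $c>0$ is (Theorem 4.1). The second statement does not follow from the lower bound for selectors, because a constant operator has a convex fixed point set, which is a nonexpansive retract.

Section 2 collects the background. Section 3 proves the positive results, Section 4 constructs the counterexample, and Section 5 lists what remains open.

## 2. Mathematical Preliminaries

All spaces are real Hilbert spaces, with norm $|\cdot|$ and closed balls $B(x,R)$. We write $\mathrm{CC}(X)$ for the non-empty closed bounded convex subsets of $X$. The distance from a point to a set is $D(x,A)$, the Hausdorff metric is $H$, and $\mathrm{Proj}_K$ is the nearest-point projection onto a closed convex set $K$. Products of parameter spaces carry the sum of the distances.

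**2.1. The fuzzy SVM and its selection operator.** Given labels $y_i\in\{-1,1\}$, a penalty $C>0$ and memberships $s\in[\sigma,1]^N$, the FSVM dual minimises $\frac12\alpha^TQ\alpha-\mathbf 1^T\alpha$ over
$$X_s=\Big\{\alpha\in\mathbb{R}^N:\ \sum_i y_i\alpha_i=0,\quad 0\le\alpha_i\le s_iC\Big\}.$$
As in [5], assume that $Q$ is positive definite and $0<\tau<2/\lambda_{\max}(Q)$, so that $c=\|I-\tau Q\|<1$. For $\alpha\in\mathbb{R}^N$ put
$$f_s(\alpha)=\mathrm{Proj}_{X_s}\big(\alpha-\tau(Q\alpha-\mathbf 1)\big),\qquad T_s(\alpha)=X_s\cap B\big(f_s(\alpha),\epsilon_{\rm tol}\big).$$

By Yen's theorem on projections onto polyhedra with varying right-hand side [20], there is $K_0$ such that $|\mathrm{Proj}_{X_s}z-\mathrm{Proj}_{X_{\tilde s}}z|\le K_0|s-\tilde s|$ for all $z,s,\tilde s$. Following [5], match $\beta\in T_s(\alpha)$ with the point $\mathrm{Proj}_{X_{\tilde s}}(\beta+f_{\tilde s}(\tilde\alpha)-f_s(\alpha))$ of $T_{\tilde s}(\tilde\alpha)$. This gives
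$$H\big(T_s(\alpha),T_{\tilde s}(\tilde\alpha)\big)\le c|\alpha-\tilde\alpha|+2K_0|s-\tilde s|.\tag{2.1}$$

**2.2. Convex-valued contractions.**

**Definition 2.1** (Convex-Valued Contraction). Let $X$ be non-empty, closed and convex, and let $0\le c<1$. A *$c$-contraction* is a map $T:X\to\mathrm{CC}(X)$ with $H(T(x),T(z))\le c|x-z|$ for all $x,z$. We write
$$\mathrm{Fix}(T)=\{x:x\in T(x)\},\qquad \varrho_T(x)=D(x,T(x)),\qquad \Delta(T,S)=\sup_xH(T(x),S(x)).$$
The set of $c$-contractions on $\mathbb{R}^N$, with the possibly infinite distance $\Delta$, is denoted by $\mathcal N(N,c)$.

Composing $T$ with $\mathrm{Proj}_X$ extends it to the whole space without changing $c$ or $\mathrm{Fix}(T)$. The following estimates are standard [14, 12].

**Lemma 2.2** (Basic Estimates). *Let $T,S$ be $c$-contractions on $X$. Then $\mathrm{Fix}(T)$ is non-empty and closed, and:*

(i) *$|\varrho_T(x)-\varrho_T(z)|\le2|x-z|$, and $\varrho_T(z)\le c|z-x|$ whenever $z\in T(x)$;*

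(ii) *$D(x,\mathrm{Fix}(T))\le\varrho_T(x)/(1-c)$;*

(iii) *$H(\mathrm{Fix}(T),\mathrm{Fix}(S))\le\Delta(T,S)/(1-c)$;*

(iv) *$\operatorname{diam}T(u)\ge(1-c)\operatorname{diam}\mathrm{Fix}(T)/2$ for every $u\in\mathrm{Fix}(T)$.*

*Proof.* Part (i) follows from the triangle inequality and gives closedness. The iteration $x_{k+1}=\mathrm{Proj}_{T(x_k)}x_k$ has steps of length at most $c^k\varrho_T(x_0)$, so it converges to a fixed point and proves (ii). Applying (ii) to the fixed points of the other operator gives (iii). For $u,v\in\mathrm{Fix}(T)$ we have $|u-v|\le\operatorname{diam}T(u)+c|u-v|$. Taking the supremum over $v$ gives (iv). □

**2.3. Three classical tools.** For $K\in\mathrm{CC}(\mathbb{R}^N)$, let $h_K$ be its support function, and let $\mu$ be the uniform probability measure on the unit sphere. The *Steiner point* is
$$\mathrm{st}(K)=\int\nabla h_K\,d\mu=N\int h_K(v)\,v\,d\mu(v).$$
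For almost every $v$, the vector $\nabla h_K(v)$ is the point of $K$ maximising $\langle\cdot,v\rangle$. Hence $\mathrm{st}(K)\in K$, and $\mathrm{st}$ is $N$-Lipschitz for $H$; see [1, Chapter 9].

*Kirszbraun's theorem* states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant [2, Chapter 1].

Finally, the *Gagliardo-Nirenberg inequality* [15] gives an absolute constant $C_0$ such that
$$\|w\|_4^4\le C_0\|w\|_1\|\nabla w\|_2^3\qquad\text{for all }w\in H^1(\mathbb{R}^2)\cap L^1(\mathbb{R}^2).\tag{2.2}$$

## 3. Core Theoretical Contribution

**3.1. A retraction for the support vector selection operator.** The values of $T_s$ are cut from balls of one radius. This permits a short construction whose constant does not involve $N$.

**Proposition 3.1** (Lipschitz Repair for the FSVM). *There is a retraction $r:X_s\to\mathrm{Fix}(T_s)$ such that*
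$$|r(\alpha)-r(\alpha')|\le\frac{|\alpha-\alpha'|}{\sqrt{1-c^2}},\qquad |\alpha-r(\alpha)|\le\frac{\varrho_{T_s}(\alpha)}{1-c}.$$

*Proof.* Fix $\alpha\in X_s$. The point $\mathrm{Proj}_{B(z,\epsilon_{\rm tol})}\alpha$ lies on the segment $[\alpha,z]$ and is a nonexpansive function of $z$. Therefore
$$\beta\mapsto\mathrm{Proj}_{B(f_s(\beta),\epsilon_{\rm tol})}\alpha$$
is a single-valued contraction of $X_s$. Let $r(\alpha)$ be its fixed point. Then $r(\alpha)\in\mathrm{Fix}(T_s)$, and $r(\alpha)=\alpha$ when $\alpha\in\mathrm{Fix}(T_s)$.

Write $\beta=r(\alpha)$, $\beta'=r(\alpha')$, $b=\beta-\beta'$ and $n=b-(f_s(\beta)-f_s(\beta'))$. The vector $\alpha-\beta$ is normal to $B(0,\epsilon_{\rm tol})$ at $\beta-f_s(\beta)$. Monotonicity of the normal cone gives $\langle\alpha-\alpha',n\rangle\ge\langle b,n\rangle$. Since $|b-n|\le c|b|$,
$$2\langle b,n\rangle\ge(1-c^2)|b|^2+|n|^2\ge2\sqrt{1-c^2}\,|b||n|.$$
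Also $n\ne0$ whenever $b\ne0$, so the first estimate follows. The second follows from
$$|\alpha-\beta|=\big(|\alpha-f_s(\beta)|-\epsilon_{\rm tol}\big)_+\le\varrho_{T_s}(\alpha)+c|\alpha-\beta|.\qquad\square$$

**3.2. Foundational lemmas.** For general convex values, the nearest point is not a Lipschitz function of the set. The first lemma records a known substitute [16, 1].

**Lemma 3.2** (Lipschitz Near-Projection). *For $0<\epsilon\le1$, the map*
$$\pi_\epsilon(x,K,t)=\mathrm{st}\Big(K\cap B\big(x,(1+\epsilon)D(x,K)+t\big)\Big)$$
*is $10N/\epsilon$-Lipschitz on $\mathbb{R}^N\times\mathrm{CC}(\mathbb{R}^N)\times[0,\infty)$.*

*Proof.* Take triples $(x,K,t)$ and $(x',K',t')$ at distance $h$. The corresponding radii satisfy $|R-R'|\le2h$. Given $z\in K\cap B(x,R)$, choose $z'\in K'$ with $|z-z'|\le H(K,K')$. Then $|z'-x'|\le R'+3h$.

Suppose that $|z'-x'|=R'+d$ with $d>0$, and put $D'=D(x',K')$. Move $z'$ towards $\mathrm{Proj}_{K'}x'$ by the fraction $d/(R'+d-D')$ of the segment joining them. The new point lies in $K'\cap B(x',R')$, and the move has length at most
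$$d\,\frac{R'+d+D'}{R'+d-D'}\le3h\,\frac{2+\epsilon}{\epsilon}.$$
By symmetry, the two intersections are at Hausdorff distance at most $10h/\epsilon$. Now apply $\mathrm{st}$. □

The next lemma finds an approximate fixed point at the centre of an approximate chord. The error can be made arbitrarily small relative to the length of the chord. From now on, $\Omega=\mathcal N(N,c)\times\mathbb{R}^N$.

**Lemma 3.3** (Centring on a Chord). *Let $N\ge1$ and $\eta>0$. There are Lipschitz maps $a:\Omega\to\mathbb{R}^N$ and $R:\Omega\to[0,\infty)$ such that, at every $p=(T,x)$:*

(i) *if $x\in\mathrm{Fix}(T)$, then $a=x$;*

(ii) *there is a unit vector $e$ with $D(a\pm Re,T(a))\le\eta R$ for both signs.*

*In particular, $\varrho_T(a)\le\eta R$ by convexity.*

*Proof.* We first show that there is $\gamma_N>0$ such that $\mathrm{st}(K)$ is always the midpoint of a segment in $K$ of half-length $\gamma_N\operatorname{diam}K$. Let $d=\operatorname{diam}K>0$, and let the unit vector $e$ be parallel to a diameter. Let $U$ be the cap $\{v:|v-e|\le1/4\}$ of the unit sphere, and put $\omega=\mu(U)>0$. For almost every $v\in U$,
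$$\langle\nabla h_K(v),e\rangle\ge h_K(e)-d/4,$$
and the analogous inequality holds on $-U$. The averages $z_\pm\in K$ of $\nabla h_K$ over $\pm U$ therefore satisfy $|z_+-z_-|\ge d/2$. We can write $\mathrm{st}(K)=\omega z_++\omega z_-+(1-2\omega)z_0$ with $z_0\in K$. Thus $\mathrm{st}(K)\pm\omega(z_+-z_-)\in K$, and $\gamma_N=\omega/2$ works.

Now let $Y=\mathrm{Fix}(T)$, which is compact by Lemma 2.2. Set
$$x_0=\pi_1(x,\operatorname{conv}Y,0),\qquad t=D(x_0,Y).$$
Both are Lipschitz in $p$ by Lemmas 2.2(iii) and 3.2. Since $x_0\in\operatorname{conv}Y$, we have $t\le\operatorname{diam}Y$. With $\theta=(1-c)/(40N)$, shrink the values of $T$ by putting
$$\tilde T(z)=(1-\theta)T(z)+\theta\,\pi_1(z,T(z),t)\subseteq T(z).$$
By Lemma 3.2, $\tilde T$ is a $c_1$-contraction with $c_1=(1+c)/2$, and $p\mapsto\tilde T$ is Lipschitz for $\Delta$. On $Y$ we have $\varrho_{\tilde T}\le\theta t$, so $\varrho_{\tilde T}(x_0)\le3t$.

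Every $u\in\mathrm{Fix}(\tilde T)$ is the centre of a chord of $T(u)$. Indeed, $u\in Y$, so $\operatorname{diam}T(u)\ge(1-c)t/2$. By convexity, $K=T(u)\cap B(u,t)$ has diameter at least $(1-c)t/4$. Moreover, $u=(1-\theta)z+\theta\,\mathrm{st}(K)$ for some $z\in T(u)$. The first paragraph then gives a unit vector $e$ with
$$u\pm Re\in T(u),\qquad R:=\theta\gamma_N(1-c)t/4.\tag{3.1}$$

Choose $\epsilon\in(0,1]$ with $q=(1+\epsilon)c_1<1$, and define $x_{k+1}=\pi_\epsilon(x_k,\tilde T(x_k),0)$. Each $x_k$ is Lipschitz in $p$, and $\varrho_{\tilde T}(x_k)\le3q^kt$. By Lemma 2.2(ii), there is an integer $m$, independent of $p$, such that $a=x_m$ lies within $\eta R/2$ of some $u\in\mathrm{Fix}(\tilde T)$. Together with (3.1), this proves (ii).

If $x\in Y$, then $x_0=x$ and $t=0$, so all iterates equal $x$. This proves (i). □

The third lemma shows that slicing across a chord increases distances by a factor close to one. It uses the Euclidean norm in an essential way.

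**Lemma 3.4** (Almost Nonexpansive Slicing). *Fix a unit vector $e$ and $0<\kappa\le1/4$. Put $W=e^\perp$ and $\lambda=(1+3\kappa)^2$. Call a pair $(K,R)\in\mathrm{CC}(\mathbb{R}^N)\times[0,\infty)$ admissible if $D(\pm Re,K)\le\kappa^2R$ for both signs, and set*
$$\Sigma(K,R)=K\cap W\cap B(0,\kappa R).$$
*For admissible pairs this set is non-empty, and*
$$D(z,\Sigma(K,R))\le\lambda D(z,K)\qquad\text{for all }z\in W\cap B(0,\kappa R),\tag{3.2}$$
$$H\big(\Sigma(K,R),\Sigma(K',R')\big)\le\lambda H(K,K')+2|R-R'|.\tag{3.3}$$

*Proof.* If $R=0$, then $0\in K$ and (3.2) is trivial. Otherwise rescale to $R=1$. Choose $b_\pm\in K$ with $|b_\pm\mp e|\le\kappa^2$. The segment $[b_-,b_+]$ meets $W$ at a point $o$ with $|o|\le\kappa^2$, so $\Sigma(K,1)\neq\emptyset$.

Let $h=D(z,K)$ and $z'=\mathrm{Proj}_Kz$. By symmetry, assume $0\le\langle z',e\rangle\le h$. Since $\langle b_-,e\rangle\le-1/2$, some convex combination $z_1=(1-\nu)z'+\nu b_-$ with $\nu\le2h$ lies in $K\cap W$. Projecting its terms orthogonally onto $W$ gives
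$$|z_1-z|\le h+2h(\kappa^2+\kappa)\le(1+3\kappa)h.$$

If $|z_1|\le\kappa$, this proves (3.2). Otherwise $|z_1|=\kappa+d$ with $0<d\le|z_1-z|$. Put
$$\nu'=\frac{d}{\kappa+d-\kappa^2},\qquad z_2=(1-\nu')z_1+\nu'o,\qquad \hat z=\frac{\kappa z_1}{|z_1|}.$$
Then $z_2\in\Sigma(K,1)$ and $|z_2-\hat z|\le2\nu'\kappa^2\le3\kappa d$. Since $\hat z$ is the projection of $z_1$ onto a ball containing $z$, we also have $|\hat z-z|\le|z_1-z|$. Hence $|z_2-z|\le(1+3\kappa)^2h$, proving (3.2).

For (3.3), take $z\in\Sigma(K,R)$ and project it onto $B(0,\kappa R')$. This moves it by at most $\kappa|R-R'|$. Apply (3.2) for $(K',R')$ at the new point, and use $(1+\lambda)\kappa\le2$ and symmetry. □

**3.3. Lipschitz retraction in finite dimensions.**

**Theorem 3.5** (Jointly Lipschitz Retraction). *For every $N\ge0$ and $c\in[0,1)$ there are a constant $L=L(N,c)$ and a map $r:\mathcal N(N,c)\times\mathbb{R}^N\to\mathbb{R}^N$ such that each $r(T,\cdot)$ is a retraction onto $\mathrm{Fix}(T)$ and*
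$$|r(T,x)-r(S,z)|\le L\big(\Delta(T,S)+|x-z|\big).$$

*Proof.* Any such map automatically satisfies
$$|r(T,x)-x|\le(1+L)\,D(x,\mathrm{Fix}(T))\le\frac{1+L}{1-c}\,\varrho_T(x).\tag{3.4}$$
We argue by induction on $N$, simultaneously for all $c$. The case $N=0$ is trivial, so let $N\ge1$.

*Choice of constants.* Choose $\kappa\in(0,1/4]$ so that $c'=\lambda c<1$, with $\lambda$ as in Lemma 3.4. Put $\beta=\kappa^2/6$. Fix unit vectors $e_1,\dots,e_n$ such that every unit vector is within $\beta$ of one of them. The induction hypothesis gives a map $r_j$ for the $c'$-contractions of $W_j=e_j^\perp$, with constant $L'=L(N-1,c')$. Define
$$\Gamma=\frac{\lambda(1+L')}{1-c'},\qquad A_0=0,\qquad A_j=A_{j-1}+\Gamma(1+2A_{j-1}),\qquad \eta=\frac{\beta}{A_n}\le\beta.$$
Take $a$ and $R$ from Lemma 3.3 for this $\eta$. For $p=(T,x)$, let
$$m_j=\max_\pm D(a\pm Re_j,T(a)),\qquad g_j=(3\beta R-m_j)_+,\qquad \Omega_j=\{p:m_j\le3\beta R\}.$$
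The functions $m_j$ and $g_j$ are Lipschitz on $\Omega$. By Lemma 3.3(ii), every $p$ satisfies $m_j\le2\beta R$ for at least one $j$.

Starting from $a_0=a$, we construct Lipschitz maps $a_1,\dots,a_n$ on $\Omega$ with
$$|a_j-a|\le A_j\eta R\le\beta R.\tag{3.5}$$

*The sliced operator.* Suppose $a_{j-1}$ has been constructed. For $p\in\Omega_j$ and $w\in W_j$, put
$$K_p(w)=T\big(a_{j-1}+\mathrm{Proj}_{B(0,\beta R)}w\big)-a_{j-1}.$$
The pair $(K_p(w),R)$ is admissible for $e_j$, because
$$D(\pm Re_j,K_p(w))\le m_j+2|a_{j-1}-a|+\beta R\le6\beta R=\kappa^2R.$$
Define $S_p(w)=\Sigma(K_p(w),R)$. By (3.3), $S_p$ is a $c'$-contraction of $W_j$, and $p\mapsto S_p$ is Lipschitz on $\Omega_j$. Hence $w_j=r_j(S_p,0)$ is Lipschitz on $\Omega_j$.

Apply (3.4) in $W_j$, then (3.2) at $z=0$, and then (3.5) for $j-1$. We obtain
$$|w_j|\le\Gamma\varrho_T(a_{j-1})\le\Gamma(1+2A_{j-1})\eta R\le\beta R.\tag{3.6}$$
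The projection in the definition of $K_p$ therefore leaves $w_j$ unchanged. Since $w_j\in S_p(w_j)\subseteq K_p(w_j)$,
$$a_{j-1}+w_j\in\mathrm{Fix}(T).\tag{3.7}$$

*Patching.* Set
$$a_j=\begin{cases}a_{j-1}+\mathrm{Proj}_{B(0,g_j)}w_j&\text{on }\Omega_j,\\ a_{j-1}&\text{elsewhere.}\end{cases}$$
The increment $a_j-a_{j-1}$ is Lipschitz on $\Omega_j$. If $p\in\Omega_j$ and $p'\notin\Omega_j$, its values at these points differ by at most $g_j(p)=g_j(p)-g_j(p')$. Thus $a_j$ is Lipschitz on all of $\Omega$. Estimate (3.6) gives (3.5) for $j$.

We claim that $r=a_n$ is the required map. If $a_{j-1}\in\mathrm{Fix}(T)$, then $a_j=a_{j-1}$ by the first inequality in (3.6). So a fixed point, once reached, is never moved. In particular, $r(T,x)=x$ for $x\in\mathrm{Fix}(T)$.

For arbitrary $p$, choose $j$ with $m_j\le2\beta R$. Then $g_j\ge\beta R\ge|w_j|$, so $a_j=a_{j-1}+w_j$. This is a fixed point by (3.7), and hence so is $a_n$. All choices depended only on $N$ and $c$. □

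**3.4. Ulam-Hyers stability and membership perturbation.** Requiring a Lipschitz retraction costs arbitrarily little in the Ulam-Hyers constant $1/(1-c)$ of [5].

**Corollary 3.6** (Lipschitz Retraction-Displacement). *For every $A>1/(1-c)$, the map in Theorem 3.5 can be chosen so that $|r(T,x)-x|\le A\varrho_T(x)$. Its Lipschitz constant then depends on $N$, $c$ and $A$.*

*Proof.* Take $\epsilon\in(0,1]$ with $q=(1+\epsilon)c<1$. Before applying $r(T,\cdot)$, apply the map $x\mapsto\pi_\epsilon(x,T(x),0)$ a total of $m$ times. The composition is a jointly Lipschitz retraction. By (3.4), its displacement is at most
$$\Big(\frac{1+\epsilon}{1-q}+\frac{(1+L)q^m}{1-c}\Big)\varrho_T(x).$$
Choose $\epsilon$ small and then $m$ large. □

Suppose now that the memberships are known only to lie in a non-empty compact set $P\subseteq[\sigma,1]^N$. Averages of the permitted solver steps form the operator
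$$T_P(\alpha)=\overline{\operatorname{conv}}\bigcup_{s\in P}T_s(\alpha).$$
Its fixed point set contains $\mathrm{Fix}(T_s)$ for every $s\in P$. Its values need not be cut from balls, so Proposition 3.1 does not cover it.

**Corollary 3.7** (Stable Repair under Uncertain Memberships). *There are retractions $r_P:\mathbb{R}^N\to\mathrm{Fix}(T_P)$ such that*
$$|r_P(\alpha)-r_{P'}(\alpha')|\le L(N,c)\big(|\alpha-\alpha'|+2K_0H(P,P')\big).$$

*Proof.* Closed convex hulls do not increase Hausdorff distances. By (2.1), $T_P$ is a $c$-contraction and $\Delta(T_P,T_{P'})\le2K_0H(P,P')$. Take $r_P=r(T_P,\cdot)$. □

**3.5. Hölder retraction in Hilbert space.** A weaker modulus of continuity is available in every dimension.

**Theorem 3.8** (Dimension-Free Hölder Retraction). *Let $X$ be a bounded closed convex subset of a Hilbert space, with diameter $d>0$, and let $T$ be a $c$-contraction on $X$. There is a retraction $r:X\to\mathrm{Fix}(T)$ with*
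$$|r(x)-r(z)|\le C_c\,d^{1-\beta}|x-z|^\beta.$$
*Here $C_c$ and $\beta\in(0,1]$ depend only on $c$, and $\beta\to1$ as $c\to0$.*

*Proof.* Put $\Pi x=\mathrm{Proj}_{T(x)}x$. The variational inequality for this projection gives
$$\langle x-\Pi x,\Pi z-\Pi x\rangle\le\varrho_T(x)\,c|x-z|.$$
Add the same inequality with $x$ and $z$ exchanged, and use $2\langle u,v\rangle\le|u|^2+|v|^2$. On $U_\delta=\{\varrho_T\le\delta\}$ this yields
$$|\Pi x-\Pi z|^2\le|x-z|^2+4c\delta|x-z|.\tag{3.8}$$

Choose $\eta>0$ so small that, with $\lambda=\sqrt{1+4c/\eta}$, we have $\theta=c+2\lambda\eta<1$. Take a maximal set $Z$ with $\mathrm{Fix}(T)\subseteq Z\subseteq U_\delta$ in which distinct points are at least $\eta\delta$ apart unless both are fixed points. The map $\Pi$ is the identity on $\mathrm{Fix}(T)$, so (3.8) makes it $\lambda$-Lipschitz on $Z$. By Kirszbraun's theorem and projection onto $X$, its restriction to $Z$ extends to a $\lambda$-Lipschitz map $g_\delta:X\to X$.

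Each $x\in U_\delta$ is within $\eta\delta$ of some $z\in Z$. Then $|g_\delta(x)-\Pi z|\le\lambda\eta\delta$ and $\varrho_T(\Pi z)\le c\delta$. Consequently
$$g_\delta(U_\delta)\subseteq U_{\theta\delta},\qquad |g_\delta(x)-x|\le2\delta\quad\text{on }U_\delta.$$
Since $U_d=X$, the compositions $g_{\theta^{k-1}d}\circ\dots\circ g_d$ converge uniformly to a retraction $r$ onto $\mathrm{Fix}(T)$. For every $k\ge0$,
$$|r(x)-r(z)|\le\lambda^k|x-z|+\frac{4\theta^kd}{1-\theta}.$$
Choosing $k$ with $(\theta/\lambda)^{k+1}<|x-z|/d\le(\theta/\lambda)^k$ gives the estimate with $\beta=\log(1/\theta)/\log(\lambda/\theta)$. For small $c$ we may take $\eta=1/8$, and then $\beta\to1$ as $c\to0$. □

**Remark 3.9** (The Original Retraction). Inequality (3.8) shows that $\Pi$ is continuous, and its iterates converge uniformly on bounded sets. The retraction built in [5, Lemma 3.5] is their limit, so it is in fact continuous.

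## 4. Counterexample Design and Results

We now show that the finite-dimensional hypothesis in Theorem 3.5 is necessary, even for a single operator. Let $\mathbb D$ be the closed unit disc in $\mathbb{R}^2$.

**Theorem 4.1** (Failure in Infinite Dimensions). *For every $c\in(0,1)$ there is a $c$-contraction $T$ on a bounded closed convex subset $X$ of $\ell^2$ such that some Lipschitz loop $\partial\mathbb D\to\mathrm{Fix}(T)$ has no Lipschitz extension $\mathbb D\to\mathrm{Fix}(T)$. In particular, $\mathrm{Fix}(T)$ is not a Lipschitz retract of $X$.*

The fixed point set will be the graph of a convex-valued map on $\mathbb D$. A point above $x$ consists of functions, one for each of many scales, that have small integral and are at least $1$ near $x$. Along a path these functions can be raised slowly, in advance, by predicting where the path will go. Over a surface they have a definite Dirichlet energy at each scale.

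**4.1. Predicting a path.** Fix an integer $M\ge4$ and a $1$-Lipschitz path $\gamma:\mathbb{R}\to\mathbb{R}^2$. At level $j$, put $h=2^{-j}$ and, for $k\in\mathbb Z$,
$$x_k=\gamma(kh),\qquad \hat x_k=x_{k-M}+M(x_{k-M}-x_{k-M-1}).$$
Call $k$ *bad* if $|x_k-\hat x_k|>h$. Call the dyadic interval $[kh,(k+1)h)$ *busy* if one of $k-2,k-1,k$ is bad. The next lemma is a form of quantitative differentiation [7, 10].

**Lemma 4.2** (Few Failed Predictions). *Put $\Lambda=300M^5$. For every dyadic interval $I$, the busy intervals contained in $I$, over all levels, have total length at most $\Lambda|I|$.*

*Proof.* The intervals in question depend on $\gamma$ only over an interval of length $(M+4)|I|$. Making $\gamma$ constant on either side of that interval, we may assume that $v=\gamma'$ satisfies $\|v\|_2^2\le2M|I|$.

Let $A_jv$ be obtained by averaging $v$ on the dyadic intervals of length $2^{-j}$, and put $v_i=A_iv-A_{i-1}v$. Then $A_jv=\sum_{i\le j}v_i$ and $\sum_i\|v_i\|_2^2=\|v\|_2^2$. At level $j$, set $d_{j,k}=(x_{k+1}-2x_k+x_{k-1})/h$. Since $v_i$ is constant on dyadic intervals of length $2^{-i}$,
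$$\Big(\sum_kh|d_{j,k}|^2\Big)^{1/2}=\|A_jv-A_jv(\cdot-h)\|_2\le2\sum_{i\le j}2^{(i-j)/2}\|v_i\|_2.$$
Young's convolution inequality gives $\sum_{j,k}2^{-j}|d_{j,k}|^2\le47\|v\|_2^2$.

Telescoping gives $|x_k-\hat x_k|\le hM\sum_{l=k-M}^{k-1}|d_{j,l}|$. A bad index therefore satisfies $1\le M^3\sum_{l=k-M}^{k-1}|d_{j,l}|^2$. Each $l$ occurs for $M$ indices $k$, and each bad index makes three intervals busy. The total busy length is at most $3M^4\cdot47\cdot2M|I|\le\Lambda|I|$. □

**4.2. One block of scales.** Let $\mathcal J=\{M+1,\dots,M+M\Lambda^2\}$, and let $Z_M$ be the Hilbert sum of copies of $L^2(\mathbb{R}^2)$ indexed by $\mathcal J$.

**Lemma 4.3** (The Block Map). *There is a map $F_M:\mathbb{R}^2\to\mathrm{CC}(Z_M)$ with the following properties.*

(i) *It is $39\Lambda$-Lipschitz for $H$. Along every $1$-Lipschitz path $\gamma$, the map $t\mapsto F_M(\gamma(t))$ has a $39\Lambda$-Lipschitz selection.*

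(ii) *Every $(g_j)\in F_M(x)$ satisfies*
$$0\le g_j\le2\ \text{a.e.},\qquad g_j\ge1\ \text{a.e. on }B(x,2^{-j}),\qquad \int g_j\le120M4^{-j}.\tag{4.1}$$

*Proof.* For each $1$-Lipschitz path $\gamma$ we construct a $39\Lambda$-Lipschitz curve $g^\gamma(t)=(u_j(t)+v_j(t))_{j\in\mathcal J}$ that satisfies (4.1) with $x=\gamma(t)$. The construction will be *causal*: $g^\gamma(t)$ depends only on the restriction of $\gamma$ to $(-\infty,t]$.

*The predicted part.* Let $\phi(s)=\min\{1,(2-2|s|/M)_+\}$. At level $j$, set
$$u_j(t)=\max_k\ \phi(t/h-k)\,\mathbf 1_{B(\hat x_k,4h)}.$$
The $k$th term vanishes until time $(k-M)h$, when $\hat x_k$ is known, so $u_j$ is causal. At each point of the plane, $u_j$ is $2/(Mh)$-Lipschitz in $t$. At each time its support has area at most $32\pi Mh^2$. It follows that
$$\|u_j(t)-u_j(t')\|_2\le\frac{2}{Mh}\sqrt{64\pi Mh^2}\,|t-t'|\le\frac{29}{\sqrt M}\,|t-t'|.$$
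There are $M\Lambda^2$ levels, so $(u_j)_{j\in\mathcal J}$ is $29\Lambda$-Lipschitz.

*The correction.* To each busy interval $I$ with level in $\mathcal J$ we assign a set $E_I\subseteq I$ of length $|I|/\Lambda$. Work from the finest level upwards, and let $E_I$ be the earliest part of $I$ of that length not yet assigned. Lemma 4.2 guarantees enough room. This is the usual passage from a Carleson family to a sparse family [11].

The sets $E_I$ are pairwise disjoint finite unions of intervals. Whether an interval is busy is known at its left endpoint. By induction from the finest level, $E_I\cap(-\infty,t]$ therefore depends only on the path up to time $t$.

At level $j$, let $O_k$ be the union of the balls $B(x_i,3h)$ over the bad indices $i\in\{k-1,k\}$. For $t$ in a busy interval $I=[kh,(k+1)h)$, set
$$v_j(t)=(1-\vartheta)\mathbf 1_{O_{k-1}}+\vartheta\mathbf 1_{O_k},\qquad \vartheta=\frac{|E_I\cap(-\infty,t]|}{|E_I|}.$$
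If $I$ is not busy, then $O_{k-1}=O_k=\emptyset$, and we set $v_j=0$ on $I$.

Thus $v_j$ is causal, continuous and piecewise affine in $t$. It moves only on the sets $E_I$ of its own level, with speed at most $\sqrt{27\pi}\,\Lambda\le10\Lambda$. These sets are disjoint across all levels, so the whole vector $(v_j)_{j\in\mathcal J}$ is $10\Lambda$-Lipschitz. Hence $g^\gamma$ is $39\Lambda$-Lipschitz.

*Verification of (4.1).* For $t\in[kh,(k+1)h)$ we have $B(\gamma(t),h)\subseteq B(x_{k-1},3h)$. If $k-1$ is bad, this ball lies in $O_{k-1}\cap O_k$, where $v_j(t)=1$. Otherwise it lies in $B(\hat x_{k-1},4h)$, where $u_j(t)=1$ because $\phi=1$ on $[0,2]$. Both functions take values in $[0,1]$, and their sum has integral at most $(32M+18)\pi h^2\le120Mh^2$.

*The convex values.* Define
$$F_M(x)=\overline{\operatorname{conv}}\,\{g^\gamma(t):\ \gamma\text{ is }1\text{-Lipschitz},\ t\in\mathbb{R},\ \gamma(t)=x\}.$$
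The conditions (4.1) are closed and convex, so (ii) holds. They also give $\sum_j\|g_j\|_2^2\le80M4^{-M}\le2$, so the values are bounded.

Suppose $\gamma(t)=x$, and let $x'$ be another point. Change $\gamma$ after time $t$ so that it runs straight to $x'$ at unit speed. By causality, $g^\gamma(t)$ is unchanged. It is therefore within $39\Lambda|x-x'|$ of $F_M(x')$. Taking closed convex hulls and using symmetry proves the Lipschitz bound in (i). The curves $g^\gamma$ are the required selections. □

**4.3. The operator and the energy obstruction.**

*Proof of Theorem 4.1.* For $n\ge1$, let $M_n=512^n$, $\Lambda_n=300M_n^5$ and $\omega_n=c\,2^{-n}/(39\Lambda_n)$. In the separable Hilbert space $Z=\bigoplus_nZ_{M_n}$, put
$$F(x)=\prod_{n\ge1}\omega_nF_{M_n}(x).$$
This map is $c$-Lipschitz, and its values are closed convex subsets of the unit ball $B_Z$. On $X=\mathbb D\times B_Z\subseteq\mathbb{R}^2\oplus Z$, with the Hilbert norm, define
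$$T(x,z)=\mathbb D\times F(x).$$
Then $T$ is a $c$-contraction, and $\mathrm{Fix}(T)=\{(x,z):x\in\mathbb D,\ z\in F(x)\}$.

By Lemma 4.3(i), one circuit of $\partial\mathbb D$ lifts to a Lipschitz path in $\mathrm{Fix}(T)$. Its endpoints lie in one convex fibre, so a segment closes it to a Lipschitz loop.

Suppose this loop has a Lipschitz filling $(\xi,\zeta):\mathbb D\to\mathrm{Fix}(T)$, with constant $\ell\ge1$. The boundary values of $\xi$ wind once around $\partial\mathbb D$, so $\xi(\mathbb D)=\mathbb D$. Extend the filling to $\mathbb{R}^2$ by composing with $\mathrm{Proj}_{\mathbb D}$. Choose a Lipschitz function $\chi:\mathbb{R}^2\to[0,1]$ that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$.

The map $\chi\zeta$ is Lipschitz with compact support. Its Dirichlet energy $\int|\nabla(\chi\zeta)|^2$ is therefore finite, and equals the sum of the energies of its orthogonal components. We show that this sum diverges.

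Fix a block $n$ and one of its levels $j$. Write $M=M_n$ and $h=2^{-j}$, and write the corresponding component of $\zeta(p)$ as $\omega_ng(p)$, with $g(p)\in L^2(\mathbb{R}^2)$. Put
$$w_x(p)=\chi(p)\,g(p)(x).$$
By Fubini's theorem for Sobolev functions, $w_x\in H^1(\mathbb{R}^2)$ for almost every $x$, and the energy of this component is $\omega_n^2\int\|\nabla w_x\|_2^2\,dx$.

The integral bound in (4.1) gives $\int\|w_x\|_1\,dx\le1080\pi Mh^2$. By Markov's inequality,
$$\|w_x\|_1\le2160Mh^2\tag{4.2}$$
for all $x$ in a subset of $\mathbb D$ of area at least $\pi/2$.

On the other hand, every $x\in\mathbb D$ equals $\xi(p_x)$ for some $p_x\in\mathbb D$. On $B(p_x,h/\ell)$ we have $\chi=1$ and $|\xi(p)-x|\le h$. By (4.1) and Fubini's theorem, for almost every $x\in\mathbb D$ the function $w_x$ is at least $1$ almost everywhere on this ball. Thus
$$\|w_x\|_4^4\ge\pi h^2/\ell^2.\tag{4.3}$$

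Insert (4.2) and (4.3) into (2.2). The factors $h^2$ cancel, and integration in $x$ gives
$$\int\|\nabla w_x\|_2^2\,dx\ge b\,M^{-2/3},$$
where $b>0$ depends only on $\ell$. Block $n$ has $M_n\Lambda_n^2$ levels, so its energy is at least
$$\omega_n^2\,M_n\Lambda_n^2\,b\,M_n^{-2/3}=\frac{bc^2}{39^2}\,4^{-n}M_n^{1/3}=\frac{bc^2}{39^2}\,2^n.$$
This is unbounded in $n$, a contradiction.

Finally, the loop has a Lipschitz filling in the convex set $X$, obtained by coning it to the origin. A Lipschitz retraction would carry that filling into $\mathrm{Fix}(T)$, so none exists. □

**Corollary 4.4** (Dimension Dichotomy). *Fix $c\in(0,1)$.*

(i) *Every $c$-contraction on a Hilbert space $E$ has a fixed point set that is a Lipschitz retract of $E$ if and only if $\dim E<\infty$.*

(ii) *There is no constant $L$ such that $\mathrm{Fix}(T)$ is an $L$-Lipschitz retract of $\mathbb{R}^N$ for all $N$ and all $T\in\mathcal N(N,c)$.*

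*Proof.* Part (i) follows from Theorems 3.5 and 4.1, since every infinite-dimensional Hilbert space contains $\ell^2$ and the operator extends by projection.

For (ii), take finite-rank orthogonal projections $P_m$ on $Z$ converging strongly to the identity. On $\mathbb{R}^2\oplus P_mZ$, consider the $c$-contractions $T_m(x,z)=\mathbb D\times P_mF(x)$. A uniform constant would give uniformly Lipschitz fillings $(\xi_m,\zeta_m)$ of the projected loops in $\mathrm{Fix}(T_m)$. By a diagonal argument, a subsequence converges weakly at every point to a Lipschitz map $(\xi,\zeta)$ extending the original loop.

Write $\zeta_m(p)=P_mz_m$ with $z_m\in F(\xi_m(p))$. Along the subsequence, $z_m$ also converges weakly to $\zeta(p)$, and $D(z_m,F(\xi(p)))\to0$. Since $F(\xi(p))$ is weakly closed, it contains $\zeta(p)$. Thus $(\xi,\zeta)$ is a Lipschitz filling in $\mathrm{Fix}(T)$, contrary to Theorem 4.1. □

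## 5. Conclusion

Theorem 3.5 shows that, in Euclidean space, the retraction-displacement and data dependence properties of a convex-valued contraction are realised by one Lipschitz map, for every $c<1$. For the FSVM operator, Proposition 3.1 gives an explicit retraction with constant $(1-c^2)^{-1/2}$.

Theorems 3.8 and 4.1 show that in Hilbert space a Hölder retraction survives and a Lipschitz one need not. The fixed point set in Theorem 4.1 is contractible, yet one of its Lipschitz loops has no Lipschitz filling.

Three questions remain open. The induction produces a very large constant $L(N,c)$, and we do not know its true growth in $N$. Lemma 3.4 uses orthogonal projections, so our proof does not cover other norms on $\mathbb{R}^N$. We also do not know the best Hölder exponent in Theorem 3.8.

## References

[1] J.-P. Aubin and H. Frankowska. *Set-Valued Analysis.* Birkhäuser, Boston, 1990.

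[2] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis, Volume 1.* American Mathematical Society, Providence, 2000.

[3] A. Bressan, A. Cellina, and A. Fryszkowski. A class of absolute retracts in spaces of integrable functions. *Proceedings of the American Mathematical Society*, 112:413–418, 1991.

[4] P. Chanthorn and P. Chaoha. Fixed point sets of set-valued mappings. *Fixed Point Theory and Applications*, 2015:56, 2015.

[5] R. Chaudhary. Topological robustness in fuzzy support vector machines: A Kikkawa-Suzuki and Ulam-Hyers stability perspective. *Journal of Decision Making and Healthcare*, 3(1):46–61, 2026.

[6] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

[7] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95:21–31, 1985.

[8] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 28:1641–1705, 2018.

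[9] L. Górniewicz, S. A. Marano, and M. Ślosarski. Fixed points of contractive multivalued maps. *Proceedings of the American Mathematical Society*, 124:2675–2683, 1996.

[10] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15, 1990.

[11] A. K. Lerner and F. Nazarov. Intuitive dyadic calculus: The basics. *Expositiones Mathematicae*, 37:225–265, 2019.

[12] T.-C. Lim. On fixed point stability for set-valued contractive mappings with applications to generalized differential equations. *Journal of Mathematical Analysis and Applications*, 110:436–441, 1985.

[13] C. F. Lin and S. D. Wang. Fuzzy support vector machines. *IEEE Transactions on Neural Networks*, 13(2):464–471, 2002.

[14] S. B. Nadler, Jr. Multi-valued contraction mappings. *Pacific Journal of Mathematics*, 30(2):475–488, 1969.

[15] L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13:115–162, 1959.

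[16] A. Ornelas. Parametrization of Carathéodory multifunctions. *Rendiconti del Seminario Matematico della Università di Padova*, 83:33–44, 1990.

[17] K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 36:113–134, 1989.

[18] B. Ricceri. Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes. *Atti della Accademia Nazionale dei Lincei, Rendiconti*, 81:283–286, 1987.

[19] L. E. Rybiński. An application of the continuous selection theorem to the study of the fixed points of multivalued mappings. *Journal of Mathematical Analysis and Applications*, 153:391–396, 1990.

[20] N. D. Yen. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Mathematics of Operations Research*, 20:695–708, 1995.
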